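\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oP}{o_{\mathrm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{On the Best Possible Convergence in Decentralized Least Squares,
and an ADMM That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected network of agents solves a least squares problem in $N$
unknowns. Each agent holds independent, rotationally invariant
measurements and communicates only with its neighbors. This paper
determines, as $N\to\infty$, the smallest error that can be reached in a
given number of rounds on any given network. For independent Gaussian
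entries and $\alpha$ measurements per unknown, the smallest relative
squared error of agent $i$ after $k$ rounds is $\E[\alpha^{-n}]$, where
$n$ is the number of randomly drawn agents that a traveler starting from
$i$ visits in succession within $k$ hops. The lower bound needs no span or
oracle restriction. It holds for every algorithm with unlimited local
computation and messages of $o(N^2)$ bits. A variant of the alternating
direction method of multipliers (ADMM) attains it at all agents and in all
rounds simultaneously. The optimal linear rate is given by the largest
eigenvalue of an exponential distance matrix, and the optimal algorithm
parameter does not depend on the topology. As a consequence, the classical
worst-case lower bounds for decentralized optimization hold for all such
algorithms, even on quadratic objectives.
\end{abstract}

\begin{IEEEkeywords}
Decentralized consensus optimization, alternating direction method of
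multipliers (ADMM), average-case analysis, communication complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{stimation} and learning over a network often require $L$
agents to fit one model to data that they have collected separately. The
basic instance of this task is decentralized least squares,
\begin{equation}\label{eq:ls}
\min_{x\in\mathbb{R}^N}\ \sum_{i=1}^L f_i(x),\qquad
f_i(x)=\tfrac12\|v_i-U_ix\|^2,
\end{equation}
where only agent $i$ knows the matrix $U_i$ and the vector $v_i$.

Shi, Ling, Yuan, Wu, and Yin \cite{Shi} proved that the decentralized ADMM
converges linearly for smooth strongly convex $f_i$. They bounded its rate
by the condition numbers $\kappa_f$ of the local objectives and
$\kappa_{\mathrm G}$ of the network. To see what governs the speed in
practice, they ran the method on \eqref{eq:ls} with Gaussian data. The
bound explained only part of what they saw. The theoretical parameter
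exceeded the best one, the dependence on $\kappa_f$ did not follow the
prediction on sparse networks, and stars were much faster than their
$\kappa_{\mathrm G}$ suggests.

These experiments raise a question that worst-case analysis does not
answer: on such data, how fast can a given network solve \eqref{eq:ls}, and
can an ADMM reach that speed? An agent running the ADMM knows its entire
objective and solves its subproblems exactly. The comparison should
therefore be with all algorithms that have the same knowledge and send
messages of moderate length. This paper answers the question in high
dimension.

\subsection{Our Contributions}

First, we find the optimal error of every agent after every number of
rounds on every network (Theorem~\ref{thm:main}). The lower bound allows
arbitrary computation and arbitrary messages of $o(N^2)$ bits. An ADMM
variant with messages of $O(N\log N)$ bits attains it exactly when the
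$v_i$ are independent of the $U_i$. When the $v_i$ also carry a common
signal, it attains the bound up to a factor independent of the round. The
limit on message length is nearly the weakest possible, because with
$O(N^2\log N)$ bits the agents can exchange their objectives.

Second, we give the optimal linear rate (Theorem~\ref{thm:rate}). It
depends on the network only through the distances between agents. For
ill-conditioned Gaussian problems the relevant quantity is the mean
distance, which can be far smaller than both $\kappa_{\mathrm G}$ and the
diameter. On a tree, the optimal algorithm sends one vector per arc and
round. On any network, a suitable spanning tree loses at most a factor of
two in the exponent of the rate.

Third, we remove the span restriction from the worst-case lower bounds
with the factor $\sqrt{\kappa_f}$ in \cite{Arjevani,Scaman}
(Corollary~\ref{cor:worst}).

All results are for a fixed network and $N\to\infty$. The optimal method
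differs from the one in \cite{Shi} in its penalties and in a second
multiplier update. We do not claim that the method of \cite{Shi} is itself
optimal.

\subsection{Related Work}

The rate of the decentralized ADMM is known for average consensus
\cite{Erseghe} and, as a spectral radius, near the solution of a given
instance \cite{Iutzeler}. Its dependence on the objectives and the graph
is refined in \cite{Makhdoumi,Franca}. Arjevani and Shamir
\cite{Arjevani} and Scaman et al.\ \cite{Scaman} prove lower bounds on the
number of rounds. The latter bound, of order
$\kappa_{\mathrm G}\sqrt{\kappa_f}\log(1/\epsilon)$ on a line, is matched
in \cite{Scaman,Kovalev}. See \cite{Ye,Yarmoshik} for the role of the
global condition number and \cite{Tyurin} for bandwidth-limited
zero-respecting methods. The multi-round bounds of \cite{Arjevani,Scaman}
use specially constructed objectives and confine the iterates to linear
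spans. Unrestricted bounds are known for a single round \cite{Arjevani}
and for the total number of bits \cite{Tsitsiklis,Vempala}.

For centralized least squares, average-case optimal gradient methods are
derived in \cite{Pedregosa}. Message passing is shown to be optimal among
first-order estimation methods in \cite{Celentano}. Random matrix theory
is applied to the averaging of local least squares solutions in
\cite{Dobriban}. We know of no earlier exact multi-round result for
unrestricted algorithms.

Several of our ingredients are established. The local update is
expectation propagation \cite{Minka} with fixed scalar precisions, as in
vector approximate message passing \cite{Rangan} and its version for trees
\cite{Baker}. Its relation to the Peaceman--Rachford form of the ADMM is
noted in \cite{Fletcher}. The expansion of the inverse of a sum of free
operators into alternating products goes back to Haagerup \cite{Haagerup}.
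Our lower bound follows the pattern of pointer chasing \cite{Nisan}, which
is used on networks in \cite{Nanongkai}. The main new step is a pointer
chasing lemma for products of random matrices (Lemma~\ref{lem:chase}). It
turns the expansion, term by term, into an exact lower bound.

\subsection{Paper Organization and Notation}

Section~\ref{sec:alg} states the model and derives the algorithm.
Section~\ref{sec:rate} gives the optimal error and rate.
Section~\ref{sec:ex} evaluates them for particular data and networks, and
Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms and
$\|\cdot\|_F$ for the Frobenius norm. The network is a connected
undirected graph on $L\ge2$ agents, with neighbor sets $\mathcal N_i$, hop
distances $d_{ij}$, and diameter $D$. A term $\oP(1)$ tends to zero in
probability as $N\to\infty$ with everything else fixed. The letter $C$
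denotes positive constants that depend on neither $N$ nor the round.

\section{An ADMM for Decentralized Least Squares}\label{sec:alg}

We first describe the data and the competing algorithms
(Section~\ref{sec:model}). We then derive the algorithm that will turn out
to be optimal (Section~\ref{sec:dev}).

\subsection{Problem Formulation}\label{sec:model}

Let $H_i=U_i^TU_i$ and let $x^*$ solve \eqref{eq:ls}.

\begin{assumption}\label{as:data}
The measurements are $v_i=U_ix^\circ+\sigma\xi_i$, where $\sigma>0$, the
$\xi_i$ are standard Gaussian vectors, and
$x^\circ\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\ge0$. All $U_i$, all
$\xi_i$, and $x^\circ$ are independent. In addition:
\begin{enumerate}
\item $U_iO$ has the same law as $U_i$ for every orthogonal matrix $O$.
\item The empirical eigenvalue distribution of $H_i$ converges in
probability to a law $\mu_i$ that is not a point mass, and
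$\sum_i\mu_i((0,\infty))>1$.
\item For some constants $m,M>0$, with probability tending to one,
$\|H_i\|\le M$ for all $i$ and $\sum_iH_i\succeq mI$.
\end{enumerate}
\end{assumption}

No local objective needs to be strongly convex. The main example is
\emph{Gaussian data}: $U_i$ has $(\alpha_i+o(1))N$ rows and independent
$\mathcal N(0,1/N)$ entries, where $\alpha_i>0$ and
$\alpha=\sum_i\alpha_i>1$. Assumption~\ref{as:data} then follows from the
Marchenko--Pastur and Bai--Yin theorems \cite{Bai}. Up to scaling, this is
the experimental model of \cite{Shi} in high dimension.

At each time $k=0,1,\ldots$, every agent $i$ outputs an estimate
$\hat x_i^k\in\mathbb R^N$ and sends a bit string to each neighbor. These
are arbitrary measurable functions of $(U_i,v_i)$, of a shared random seed
independent of the data, and of the strings sent to $i$ before time $k$.
Thus $\hat x_i^k$ uses $k$ rounds of communication. The functions may
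depend on $N$, the network, and the law of the data. We call the algorithm
\emph{admissible} if every string has at most $B_N$ bits, where
$B_N=o(N^2)$.

\subsection{Algorithm Development}\label{sec:dev}

The algorithm has a parameter $c$ and a weight $p_i$ for each agent. They
are determined by the spectra alone.

\begin{lemma}\label{lem:par}
There are unique $c>0$ and $p_1,\ldots,p_L\in(0,1)$ with $\sum_ip_i=1$
such that, with $\omega_i=c(1-p_i)$,
\begin{equation}\label{eq:par}
\int\frac{c}{\lambda+\omega_i}\,d\mu_i(\lambda)=1,\qquad i=1,\ldots,L.
\end{equation}
Moreover, $0<s_i<p_i$, where
\begin{equation}\label{eq:qs}
q_i^2=\int\Big(\frac{c}{\lambda+\omega_i}-1\Big)^2d\mu_i(\lambda),\qquad
s_i=\frac{q_i^2}{1+q_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $G_i(\omega)=\int(\lambda+\omega)^{-1}d\mu_i$ is continuous
and strictly decreasing to zero on $(0,\infty)$. Let
$c_{\min}=\max_i1/G_i(0+)$. The equations $G_i(\omega_i)=1/c$ all have
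positive roots exactly when $c>c_{\min}$. For such $c$,
\[
p_i=1-\frac{\omega_i}{c}=\int\frac{\lambda}{\lambda+\omega_i}\,d\mu_i
\in(0,1)
\]
is continuous and strictly decreasing to zero in $c$. Let
$c\downarrow c_{\min}$. If $c_{\min}=0$, all $\omega_i$ tend to zero and
$\sum_ip_i\to\sum_i\mu_i((0,\infty))>1$. If $c_{\min}>0$, an agent
attaining the maximum has no atom at zero and $\omega_i\to0$. Its $p_i$
tends to one while the other weights increase. In both cases
$\sum_ip_i=1$ for exactly one $c$.

We have $s_i>0$ because $\mu_i$ is not a point mass. The function
$g=\omega_i/(\lambda+\omega_i)$ takes values in $(0,1]$, has mean $1-p_i$,
and is not almost surely one. Hence
$1-s_i=(1-p_i)^2/\int g^2d\mu_i>1-p_i$.
\end{proof}

Suppose first that the network is a tree. Following \cite{Shi}, give each
agent a copy $x_i$ and impose $x_i=z_{ij}$ for $j\in\mathcal N_i$, with
multiplier $\beta_{ij}$. We use one variable $z_{ij}=z_{ji}$ per edge. Let
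$c_{ij}$ be $c$ times the total weight of the agents on $j$'s side of the
edge. Then $c_{ij}+c_{ji}=c$ and $\sum_{j\in\mathcal N_i}c_{ij}=\omega_i$.

We update the multipliers after both minimizations, and we exchange the two
penalties of each edge between them. Starting from $z=0$ and $\beta=0$,
iteration $k$ is
\begin{align*}
x_i^k&=\argmin_x\ f_i(x)+\sum_{j\in\mathcal N_i}
\Big(\langle\beta_{ij},x\rangle+\frac{c_{ij}}2\|x-z_{ij}\|^2\Big),\\
\beta_{ij}&\leftarrow\beta_{ij}+c_{ij}(x_i^k-z_{ij}),\\
z_{ij}&\leftarrow\argmin_z\ -\langle\beta_{ij}+\beta_{ji},z\rangle
+\frac{c_{ji}}2\|x_i^k-z\|^2+\frac{c_{ij}}2\|x_j^k-z\|^2,\\
\beta_{ij}&\leftarrow\beta_{ij}+c_{ji}(x_i^k-z_{ij}).
\end{align*}
With equal penalties this would be the Peaceman--Rachford form of the
ADMM, also known as the primal-dual method of multipliers \cite{Zhang}.

Let $\gamma_{ji}^{k-1}$ be the value of $c_{ij}z_{ij}-\beta_{ij}$ at the
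start of iteration $k$. The second line gives
$\beta_{ij}=c_{ij}x_i^k-\gamma_{ji}^{k-1}$. The third gives
$cz_{ij}=(cx_i^k-\gamma_{ji}^{k-1})+(cx_j^k-\gamma_{ij}^{k-1})$.
Substituting both into the fourth reduces the iteration to
\begin{equation}\label{eq:tree}
\nabla f_i(x_i^k)+\omega_ix_i^k=\sum_{j\in\mathcal N_i}\gamma_{ji}^{k-1},
\qquad
\gamma_{ij}^k=cx_i^k-\gamma_{ji}^{k-1},\qquad\gamma^{-1}=0.
\end{equation}
Agent $i$ sends the single vector $\gamma_{ij}^k$ to neighbor $j$ and
needs no knowledge of the rest of the tree.

To pass to general networks, put
$r_i^k=c^{-1}\sum_{j\in\mathcal N_i}\gamma_{ji}^{k-1}$ and
$u_i^k=x_i^k-r_i^k$, with $u_i^k=0$ for $k<0$. Then
$\gamma_{ij}^k=cu_i^k+\sum_{l\in\mathcal N_i\setminus\{j\}}\gamma_{li}^{k-1}$,
and induction on $k$ gives $r_i^k=\sum_{j\ne i}u_j^{k-d_{ij}}$. This
formula makes sense on every graph and defines Algorithm~1 in
Table~\ref{tab:alg}.

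A message of Algorithm~1 contains at most $L$ vectors. Rounding their
entries to $O(\log N)$ bits changes any fixed iterate by $\oP(1)$. We
therefore regard the algorithm as admissible and analyze it in exact
arithmetic.

\begin{table}
\centering
\caption{Algorithm 1: ADMM with Relayed Corrections}\label{tab:alg}
\begin{tabular}{l}
\hline
Input $f_i$, and $c$, $p_i$ from Lemma~\ref{lem:par}; set $u_j^k=0$ for
all $j$ and $k<0$;\\
For $k=0,1,\ldots$, each agent $i$ does the following:\\
\quad Form $r_i^k=\sum_{j\ne i}u_j^{k-d_{ij}}$;\\
\quad Solve $\nabla f_i(x_i^k)+c(1-p_i)x_i^k=c\,r_i^k$ for $x_i^k$, and set
$u_i^k=x_i^k-r_i^k$;\\
\quad Send $u_j^{k-d_{ij}}$, $j=1,\ldots,L$, to the neighbors
(on a tree, use \eqref{eq:tree} instead).\\
\hline
\end{tabular}
\end{table}

\section{Convergence Rate Analysis}\label{sec:rate}

We first give the optimal error in each round (Section~\ref{sec:main}) and
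then its rate of decay (Section~\ref{sec:lin}).

\subsection{Main Theoretical Result}\label{sec:main}

Define $e_i(k)$ for $k\ge0$ by
\begin{equation}\label{eq:renewal}
e_i(k)=\sum_{j:\,d_{ij}\le k}s_j\,e_j(k-d_{ij})+\sum_{j:\,d_{ij}>k}p_j.
\end{equation}
The only term on the right that involves time $k$ is $s_ie_i(k)$. Since
$s_i<1$, the recursion has a unique solution, and this solution is
positive.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:data} hold, and fix an agent $i$ and a round
$k\ge0$.
\begin{enumerate}
\item[(a)] Every admissible algorithm satisfies
\begin{equation}\label{eq:lower}
\frac1N\|\hat x_i^k-x^*\|^2\ge\frac{\sigma^2}{c}\,e_i(k)-\oP(1).
\end{equation}
\item[(b)] If $\sigma_0=0$, Algorithm~1 satisfies \eqref{eq:lower} with
equality, and $\|x^*\|^2/N=\sigma^2/c+\oP(1)$. Hence $e_i(k)$ is the
optimal relative squared error.
\item[(c)] For any $\sigma_0$ and $k\ge D$, Algorithm~1 satisfies
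\[
\frac1N\|x_i^k-x^*\|^2\le\frac{\sigma^2}{c}\,e_i(k)
+C\sigma_0^2\,e_i(k-D)+\oP(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:exp}--\ref{app:main}.
\end{proof}

The proof writes $x^*-x^\circ$ as a sum of asymptotically orthogonal
vectors, one for each finite sequence of agents with no immediate
repetition. Each vector is obtained by passing a vector along its
sequence, with every agent applying a local matrix. At time $k$,
Algorithm~1 holds exactly the terms whose route fits into $k$ hops. We
show that the output of any admissible algorithm is asymptotically
orthogonal to each of the remaining terms.

\subsection{The Optimal Linear Rate}\label{sec:lin}

The largest eigenvalue of the matrix $[\sqrt{s_is_j}\,z^{d_{ij}}]_{i,j}$
equals $\sum_is_i<1$ at $z=1$ and increases strictly to infinity with $z$.
Hence there is a unique $\rho\in(0,1)$ with
\begin{equation}\label{eq:rho}
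\lambda_{\max}\Big(\big[\sqrt{s_is_j}\,\rho^{-2d_{ij}}\big]_{i,j=1}^L\Big)=1.
\end{equation}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}
\item[(a)] For all $i$ and $k$, we have
$C^{-1}\rho^{2k}\le e_i(k)\le C\rho^{2k}$. By Theorem~\ref{thm:main},
$\rho$ is therefore the optimal linear rate for every $\sigma_0$, and
Algorithm~1 attains it.
\item[(b)] The network has a spanning tree on which \eqref{eq:tree} has
rate at most $\sqrt\rho$.
\item[(c)] For Gaussian data and any $\eta>0$, the following holds with
probability tending to one. For all vectors $v_i$, the iterates of
Algorithm~1 satisfy
$\limsup_{k\to\infty}\|x_i^k-x^*\|^{1/k}\le\rho+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The matrix $Z=[s_j\rho^{-2d_{ij}}]$ is similar to the one in
\eqref{eq:rho}, so $Z\phi=\phi$ for a positive vector $\phi$. For
$k\ge D$, \eqref{eq:renewal} reads
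$(1-s_i)e_i(k)=\sum_{j\ne i}s_je_j(k-d_{ij})$. The sequence
$\phi_i\rho^{2k}$ satisfies the same recursion. Its coefficients are
positive, so upper and lower bounds on $e_i(k)/(\phi_i\rho^{2k})$ for
$0\le k<D$ extend to all $k$.

(b) The smallest row sum of $Z$ is at most its spectral radius. Hence some
agent $o$ has $\sum_js_j\rho^{-2d_{oj}}\le1$. In a shortest-path tree
rooted at $o$, the distances satisfy $d'_{ij}\le d_{io}+d_{oj}$. So
$[s_j\rho^{-d'_{ij}}]$ is entrywise at most the rank-one matrix
$[s_j\rho^{-d_{io}-d_{oj}}]$, whose spectral radius is
$\sum_js_j\rho^{-2d_{oj}}\le1$. Apply \eqref{eq:rho} to the tree.

(c) See Appendix~\ref{app:finite}.
\end{proof}

Part (c) shows that the linear convergence of Algorithm~1 does not depend
on letting $N$ tend to infinity before $k$.

\section{Explicit Consequences}\label{sec:ex}

We now return to the three factors that are examined numerically in
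\cite{Shi}: the algorithm parameter, the topology, and the condition
number.

\subsection{Algorithm Parameter}

\begin{corollary}\label{cor:gauss}
For Gaussian data,
\begin{equation}\label{eq:gauss}
c=\alpha-1,\qquad p_i=\alpha_i/\alpha,\qquad s_i=p_i/\alpha.
\end{equation}
Let $X_0=i$, and let $X_1,X_2,\ldots$ be independent agents drawn with
probabilities $p_j$. Let $n_i(k)$ be the largest $n$ with
$d_{X_0X_1}+\cdots+d_{X_{n-1}X_n}\le k$. Then
\begin{equation}\label{eq:traveler}
e_i(k)=\E\big[\alpha^{-n_i(k)}\big].
\end{equation}
\end{corollary}

\begin{proof}
The Marchenko--Pastur equation \cite{Bai} states that
$1/G_i=\omega+\alpha_i/(1+G_i)$. At $G_i=1/c$ it gives
$p_i=\alpha_i/(1+c)$, so $c=\alpha-1$. Differentiating it in $\omega$ gives
$s_i=1+G_i^2/G_i'=\alpha_iG_i^2/(1+G_i)^2=\alpha_i/\alpha^2$. Conditioning
on $X_1$ shows that the right side of \eqref{eq:traveler} solves
\eqref{eq:renewal}.
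\end{proof}

If the entries of $U_i$ have unit variance, as in \cite{Shi}, the
parameter is multiplied by $N$. It is then the total number of
measurements minus the number of unknowns, on every network.

\subsection{Network Topology}

For Gaussian data, the condition number of $\sum_iH_i$ tends to
$\kappa=(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$. Let
$\bar d=\sum_{i,j}p_ip_jd_{ij}$ be the mean distance between the owners of
two measurements.

\begin{corollary}\label{cor:topology}
For Gaussian data, the optimal rate is
\[
\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/\Delta}
\qquad\text{with}\qquad\bar d\le\Delta\le D.
\]
For fixed weights $p_i$, we have $\Delta\to\bar d$ as $\kappa\to\infty$
and $\Delta\to D$ as $\kappa\to1$.
\end{corollary}

\begin{proof}
Put $\theta=2\log(1/\rho)$. Since
$(\sqrt\kappa-1)/(\sqrt\kappa+1)=\alpha^{-1/2}$, we have
$\Delta=(\log\alpha)/\theta$. By \eqref{eq:rho} and \eqref{eq:gauss},
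$\alpha$ is the largest eigenvalue of $[\sqrt{p_ip_j}\,e^{\theta d_{ij}}]$.
The test vector $(\sqrt{p_i})_i$ and the Frobenius norm give
\[
\sum_{i,j}p_ip_je^{\theta d_{ij}}\le\alpha\le
\Big(\sum_{i,j}p_ip_je^{2\theta d_{ij}}\Big)^{1/2}.
\]
With Jensen's inequality this yields $\bar d\le\Delta\le D$. As
$\alpha\downarrow1$, we get $\theta\to0$, and the logarithms of both bounds
are $\theta\bar d+O(\theta^2)$. As $\alpha\to\infty$, we get
$\theta\to\infty$, and $\alpha\ge\sqrt{p_ip_j}\,e^{\theta D}$ for a pair at
distance $D$.
\end{proof}

Thus $\Delta$ rounds on the network achieve the contraction of one step of
centralized Chebyshev iteration. For comparison, the guarantees in
\cite{Scaman} scale with $D$ on a spanning tree and with the inverse
square root of the spectral gap under gossip. Table~\ref{tab:top} lists
$\bar d$ next to $D$ and $\kappa_{\mathrm G}$. Here $\kappa_{\mathrm G}^2$
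is the largest signless Laplacian eigenvalue divided by the algebraic
connectivity \cite{Shi}. The star has $\Delta\le2$ although
$\kappa_{\mathrm G}=\sqrt L$, so its large condition number is not an
obstacle to fast convergence.

\begin{table}
\centering
\caption{Leading Terms for Large $L$ and Equal Weights}\label{tab:top}
\begin{tabular}{l|c|c|c}
\hline\hline
Network&$\kappa_{\mathrm G}$&$D$&$\bar d$\\
\hline
Complete&$\sqrt2$&$1$&$1$\\
Star&$\sqrt L$&$2$&$2$\\
Line&$2L/\pi$&$L$&$L/3$\\
Cycle&$L/\pi$&$L/2$&$L/4$\\
Cubic grid&$2\sqrt3\,L^{1/3}/\pi$&$3L^{1/3}$&$L^{1/3}$\\
Two equal cliques joined by an edge&$L/2$&$3$&$2$\\
Clique with a pendant path of $\sqrt L$ agents&$2\sqrt2\,L/\pi$&$\sqrt L$&$2$\\
\hline
\end{tabular}
\end{table}

\subsection{Condition Number of the Objective Function}

A lower bound for random data is also a lower bound for the worst case. We
apply this to the class studied in \cite{Shi}, in which each $f_i$ is
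$m_f$-strongly convex with an $M_f$-Lipschitz gradient and
$\kappa_f=M_f/m_f>1$.

\begin{corollary}\label{cor:worst}
Let $\mathcal S_1$ and $\mathcal S_2$ be sets of $n$ agents each, at
distance $d\ge1$. Put $\kappa'=1+2n(\kappa_f-1)/L$. There are random
quadratic objectives in this class for which every admissible algorithm
satisfies, for all $i\in\mathcal S_1$ and all $k$,
\[
\frac{\|\hat x_i^k-x^*\|^2}{\|x^*\|^2}\ge
\frac12\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{2\lfloor k/d\rfloor}
-\oP(1).
\]
\end{corollary}

\begin{proof}
Let $m'=Lm_f/2$ and $M'=\kappa'm'$. Take a two-agent instance $F_1,F_2$ of
Assumption~\ref{as:data} with $\sigma_0=0$, whose Hessians have
$\lfloor N/2\rfloor$ eigenvalues equal to $m'$ and the others equal to
$M'$. Then $p_1=p_2=1/2$, $c=2\sqrt{m'M'}$, and
$q_1=q_2=q=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. By \eqref{eq:renewal},
$e_1(k)=\frac12(1+q^2)q^{2k}$.

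Give every agent of the network the function $\frac{m_f}2\|x\|^2$, and add
$\frac1n(F_a(x)-\frac{m'}2\|x\|^2)$ for the agents in $\mathcal S_a$,
$a=1,2$. These objectives belong to the class and sum to $F_1+F_2$.

Two parties holding $F_1$ and $F_2$ can simulate $d$ rounds of the network
by one exchange. Suppose that both know all messages sent before time
$td$. Party $a$ can compute the messages and outputs of $\mathcal S_a$ at
the times $td,\ldots,td+d-1$, because nothing that the other set sends
during this period reaches $\mathcal S_a$ in time. After exchanging these
messages, both parties can compute those of the remaining agents. Hence
party~1 obtains $\hat x_i^k$ after $\lfloor k/d\rfloor$ rounds, and
Theorem~\ref{thm:main} applies.
\end{proof}

On a line, take the first and the last third of the agents. For
$\kappa_f\ge2$, the corollary gives
$\Omega(\kappa_{\mathrm G}\sqrt{\kappa_f}\log(1/\epsilon))$ rounds. This is
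the bound of \cite{Scaman} without its span restriction. For two agents it
gives the rate $(\sqrt{\kappa_f}-1)/(\sqrt{\kappa_f}+1)$, which the
Peaceman--Rachford method attains on the whole class \cite{Giselsson}.

\section{Conclusions}\label{sec:con}

For high-dimensional least squares with rotationally invariant data, the
best rate that a network can achieve is determined by its distances and by
one number per agent. An ADMM variant attains this rate, and in the
absence of a common signal it has the smallest possible error in every
round. Neither more local computation nor longer messages can improve on
it, unless the messages are long enough to describe the data.

Two questions remain open. One is whether a single vector per arc suffices
for exact optimality on networks with cycles. The other is whether a
similar exact law holds for nonquadratic losses.

\appendices

\section{Expansion of the Solution}\label{app:exp}

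Define
\[
Q_j=c(H_j+\omega_jI)^{-1}-I,\qquad
y_j=\sigma(H_j+\omega_jI)^{-1}U_j^T\xi_j,\qquad
\nu_j=\sigma^2\!\int\!\frac{\lambda\,d\mu_j}{(\lambda+\omega_j)^2}>0.
\]
By \eqref{eq:par}, $\tr Q_j/N=\oP(1)$.

An \emph{itinerary} with $r\ge0$ steps is a sequence $w=(j_0,\ldots,j_r)$
of agents with $j_{t-1}\ne j_t$ for all $t$. Its vector, weight, and length
are
\[
y_w=Q_{j_r}\cdots Q_{j_1}y_{j_0},\qquad
W(w)=\nu_{j_0}\prod_{t=1}^rq_{j_t}^2,\qquad
\ell(w)=\sum_{t=1}^rd_{j_{t-1}j_t}.
\]
We also put $\ell_i(w)=\ell(w)+d_{j_ri}$ and
$y_w^\circ=Q_{j_r}\cdots Q_{j_0}x^\circ$. Let $S=\sum_js_j$, so that $S<1$
by Lemma~\ref{lem:par}.

We use the asymptotic freeness of independent orthogonally invariant
matrices \cite{Voiculescu,CollinsSniady}. Call a continuous function
$\varphi$ of $H_j$ \emph{centered} if $\int\varphi\,d\mu_j=0$. Under
Assumption~\ref{as:data}, for $n\ge1$ centered factors with
$j_t\ne j_{t+1}$,
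\begin{equation}\label{eq:free}
\frac1N\tr\big(\varphi_1(H_{j_1})\cdots\varphi_n(H_{j_n})\big)=\oP(1).
\end{equation}

\begin{lemma}\label{lem:exp}
The following statements hold.
\begin{enumerate}
\item[(a)] The inner product of any two different members of the family
$\{y_w,y_w^\circ\}$ is $\oP(1)N$. Moreover,
\[
\frac{\|y_w\|^2}N=W(w)+\oP(1),\qquad
\frac{\|y_w^\circ\|^2}N=\frac{\sigma_0^2q_{j_0}^2}{\nu_{j_0}}W(w)+\oP(1).
\]
\item[(b)] We have $\sum_wW(w)=\sigma^2/c$ and
$\sum_{w:\,\ell_i(w)>k}W(w)=\sigma^2e_i(k)/c$.
\item[(c)] Let $Y_K$ be the sum of $y_w$ over the itineraries with at most
$K$ steps. Then $\|x^*-x^\circ-Y_K\|^2/N\le CS^K+\oP(1)$, with $C$
independent of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the matrices, on the event that $\|H_j\|\le M$ for all
$j$. Each inner product divided by $N$ is then a bilinear or quadratic
form in Gaussian vectors, with variance $O(1/N)$. Its mean is zero unless
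both factors involve the same Gaussian vector.

For $y_w$ and $y_{w'}$ with $j_0=j_0'=j$, the mean is
\[
\frac1N\tr\big(Q_{j_r}\cdots Q_{j_1}\,\Psi\,Q_{j_1'}\cdots Q_{j'_{r'}}\big),
\qquad\Psi=\sigma^2H_j(H_j+\omega_jI)^{-2}.
\]
Write $\Psi$ as $\nu_jI$ plus a centered function of $H_j$. The centered
part contributes $\oP(1)$ by \eqref{eq:free}. If $j_1\ne j_1'$, or if
exactly one of $r,r'$ is zero, the rest is also $\oP(1)$. If $j_1=j_1'$,
write $Q_{j_1}^2$ as $q_{j_1}^2I$ plus a centered function and repeat. The
limit is $W(w)$ if $w=w'$ and zero otherwise. For $y_w^\circ$ and
$y_{w'}^\circ$, use the same argument with $\sigma_0^2I$ in the middle.

(b) Let $A_i^{(r)}$ be the total weight of the itineraries with $r$ steps
that end at $i$. Then $A_i^{(0)}=\nu_i$ and
$A_i^{(r)}=q_i^2\sum_{j\ne i}A_j^{(r-1)}$. Since
\[
q_i^2\sum_{j\ne i}s_j=s_i\,\frac{S-s_i}{1-s_i}\le Ss_i,
\]
we get $A_i^{(r)}\le Cs_iS^r$, and the matrix of this recursion has
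spectral radius at most $S$. So $A_i=\sum_rA_i^{(r)}$ is the unique
solution of $A_i=\nu_i+q_i^2\sum_{j\ne i}A_j$. From \eqref{eq:par} and
\eqref{eq:qs},
\[
\nu_i=\sigma^2\Big(\frac1c-\frac{\omega_i(1+q_i^2)}{c^2}\Big)
=\frac{\sigma^2}c\big(p_i-q_i^2(1-p_i)\big).
\]
Hence $A_i=\sigma^2p_i/c$, which proves the first identity.

Let $A_i(k)$ be the total weight of the itineraries that end at $i$ and
have $\ell(w)>k$. For $k<0$ it equals $A_i$. For $k\ge0$ it equals
$q_i^2\sum_{j\ne i}A_j(k-d_{ij})$. The second sum in the statement is
$E_i(k)=\sum_jA_j(k-d_{ij})$, so $A_i(k)=s_iE_i(k)$ for $k\ge0$.
Substituting these values of $A_j(\cdot)$ into $E_i(k)$ shows that
$cE_i(k)/\sigma^2$ solves \eqref{eq:renewal}.

(c) Among the itineraries that end at $i$, let $u_i$ be the sum of $y_w$
over those with at most $K$ steps. Let $\delta_i$ be the sum over those
with exactly $K+1$ steps. Then $Y_K=\sum_iu_i$ and
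$u_i+\delta_i=y_i+Q_i(Y_K-u_i)$. Multiplying by $H_i+\omega_iI$ gives
\[
(H_i+\omega_iI)\delta_i=\sigma U_i^T\xi_i-H_iY_K+c(p_iY_K-u_i).
\]
We sum over $i$ and use the normal equations of \eqref{eq:ls} to obtain
\[
\sum_i(H_i+\omega_iI)\delta_i=\Big(\sum_iH_i\Big)(x^*-x^\circ-Y_K).
\]
By (a), $\|\delta_i\|^2/N=A_i^{(K+1)}+\oP(1)$. The claim follows from
$\|H_i\|\le M$ and $\sum_iH_i\succeq mI$.
\end{proof}

\section{Terms That Cannot Arrive in Time}\label{app:chase}

We use concentration on the rotation group \cite[Ch.~5]{Meckes}. There is
an absolute constant $b_0>0$ with the following property. If $N\ge3$, $O$
is Haar distributed on $SO(N)$, and $\Phi$ is $\Lambda$-Lipschitz for the
Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr\big(\Phi(O)\ge\E\Phi(O)+\eta\big)\le\exp(-b_0N\eta^2/\Lambda^2)
\qquad\text{for all }\eta>0.
\end{equation}

\begin{lemma}\label{lem:chase}
Fix an admissible algorithm, an agent $i$, a round $k$, and an itinerary
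$w=(j_0,\ldots,j_r)$ with $\ell_i(w)>k$. Let $\hat g$ be the unit vector in
the direction of $\hat x_i^k-x^\circ$, or zero if this difference
vanishes. Then $\langle\hat g,y_w\rangle/\sqrt N=\oP(1)$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $k$ and $w$.

\emph{Step 1: Reduction to random rotations.}
By rotational invariance we may write $U_j=\bar U_jO_j^T$. Here $\bar U_j$
has the law of $U_j$, and the $O_j$ are Haar distributed on $SO(N)$,
independent of each other and of everything else. Then
$Q_j=O_j\bar Q_jO_j^T$ and $y_j=O_j\bar y_j$, where $\bar Q_j$ and
$\bar y_j$ are formed from $\bar U_j$ and $\xi_j$.

We condition on all $\bar U_j$, all $\xi_j$, $x^\circ$, and the seed. There
are a constant $R\ge1$ and a sequence $\epsilon_N\to0$ such that, with
probability tending to one,
\[
\|\bar Q_j\|\le R,\qquad\|\bar y_j\|\le R\sqrt N,\qquad
|\tr\bar Q_j|\le\epsilon_NN\qquad\text{for all }j.
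\]
We assume these bounds. All estimates below are uniform over the
conditioned values that satisfy them. The algorithm is now deterministic,
and the input of agent $j$ is $O_j$.

\emph{Step 2: Pointers and records.}
Let $[g]$ be the vector obtained by rounding each entry of $g$ toward zero
to a multiple of $1/N$. Then $\|[g]\|\le\|g\|$ and
$\|[g]-g\|\le N^{-1/2}$. Define the pointers
\[
a_0=[y_{j_0}/\sqrt N],\qquad a_t=[Q_{j_t}a_{t-1}],\quad1\le t\le r.
\]
They satisfy $\|a_t\|\le R^{t+1}$ and $\|a_r-y_w/\sqrt N\|=O(N^{-1/2})$.
Each takes at most $e^{O(N\log N)}$ values.

Let $\Pi(l,\tau)$ be the list of strings that agent $l$ sends at time
$\tau$, taken to be empty for $\tau>k$. We append $[\hat g]$ to
$\Pi(i,k)$. Let $T_t$ be the length of $(j_0,\ldots,j_t)$, and put
\[
\mathcal C_t=\{(l,\tau):\ 0\le\tau<T_t+d_{j_tl}\}.
\]
These are the pairs that cannot be influenced by what agent $j_t$ does at
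time $T_t$ or later. The triangle inequality gives three properties.
\begin{enumerate}
\item If $(l,\tau)\in\mathcal C_t$, then $(l',\tau')\in\mathcal C_t$ for
all $l'\in\mathcal N_l$ and $0\le\tau'<\tau$.
\item We have $\mathcal C_{t-1}\subseteq\mathcal C_t$, and no pair in
$\mathcal C_t\setminus\mathcal C_{t-1}$ belongs to agent $j_t$. No pair in
$\mathcal C_0$ belongs to agent $j_0$.
\item We have $(i,k)\in\mathcal C_r$, because $\ell_i(w)>k$.
\end{enumerate}
The \emph{record} $\mathcal F_t$ consists of $a_0,\ldots,a_{t-1}$ and all
$\Pi(l,\tau)$ with $(l,\tau)\in\mathcal C_t$. It is a discrete random
variable with entropy $O(B_N+N\log N)=o(N^2)$.

By property~1, the record takes a given value exactly when every agent,
supplied with the recorded incoming strings and pointers, reproduces its
own part of that value. This is a separate condition on each $O_l$. Hence
$O_1,\ldots,O_L$ are independent given $\mathcal F_t$.

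By properties~1 and~2, and since $j_{t-1}\ne j_t$, the record
$\mathcal F_t$ is a function of $\mathcal F_{t-1}$ and
$(O_l)_{l\ne j_t}$. Therefore
\begin{equation}\label{eq:indep}
O_{j_t}\text{ and }\mathcal F_t\text{ are independent given }
\mathcal F_{t-1},\qquad1\le t\le r.
\end{equation}
In the same way, $O_{j_0}$ is independent of $\mathcal F_0$.

\emph{Step 3: Each pointer is spread out given the record.}
We claim that for each $t$ there is a constant $K_t>0$ such that
\begin{equation}\label{eq:spread}
\E\|Pa_t\|^2\le\frac{K_t}N\,\E\rank P+o(1),
\end{equation}
uniformly over all orthogonal projectors $P$ that are functions of
$\mathcal F_t$. For $t=0$ this holds because $y_{j_0}$ is uniform on a
sphere and independent of $\mathcal F_0$.

Let $t\ge1$ and assume the claim for $t-1$. Abbreviate
$\mathcal F=\mathcal F_{t-1}$, $a=a_{t-1}$, $K=K_{t-1}$, and $j=j_t$. Let
$P_0$ project onto the eigenvectors of $\E[aa^T\mid\mathcal F]$ whose
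eigenvalues exceed $2K/N$. Then
$\E\|P_0a\|^2\ge(2K/N)\,\E\rank P_0$. The induction hypothesis gives
$\E\|P_0a\|^2\le\frac12\E\|P_0a\|^2+o(1)$. Hence $a'=(I-P_0)a$ satisfies
\begin{equation}\label{eq:trunc}
\E\|a-a'\|^2=o(1),\qquad
\E[a'a'^T\mid\mathcal F]\preceq\frac{2K}NI.
\end{equation}

Now let $P$ be a projector that is a function of $\mathcal F_t$. For each
value $f$ of $\mathcal F$ and each deterministic $O\in SO(N)$, define
\[
\Phi_f(O)=\Big(\E\big[\|PO\bar Q_jO^Ta'\|^2\ \big|\
\mathcal F=f\big]\Big)^{1/2}.
\]
The pair $(P,a')$ is a function of $\mathcal F_t$. So \eqref{eq:indep}
gives
\begin{equation}\label{eq:decouple}
\E\|PQ_ja'\|^2=\E\,\Phi_{\mathcal F}(O_j)^2.
\end{equation}
By the triangle inequality and \eqref{eq:trunc},
\[
|\Phi_f(O)-\Phi_f(O')|
\le\sqrt{2K/N}\,\|O\bar Q_jO^T-O'\bar Q_jO'^T\|_F
\le2R\sqrt{2K/N}\,\|O-O'\|_F.
\]
The factor $N^{-1/2}$ in this Lipschitz constant makes $\Phi_f$
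concentrate at speed $N^2$. Let $\bar\Phi_f$ be its Haar mean. Integrating
\eqref{eq:conc} shows that, for a constant $b>0$, the Haar mean of
$\exp(bN^2(\Phi_f-\bar\Phi_f)_+^2)$ is at most $2$.

The law of $O_j$ given $\mathcal F=f$ has density at most
$1/\Pr(\mathcal F=f)$ with respect to Haar measure. Jensen's inequality
therefore gives
\[
bN^2\,\E\big[(\Phi_f(O_j)-\bar\Phi_f)_+^2\ \big|\ \mathcal F=f\big]
\le\log\frac2{\Pr(\mathcal F=f)}.
\]
The average of the right side over $f$ is $\log2$ plus the entropy of
$\mathcal F$, which is $o(N^2)$. Hence
\begin{equation}\label{eq:dev}
\E\big(\Phi_{\mathcal F}(O_j)-\bar\Phi_{\mathcal F}\big)_+^2=o(1).
\end{equation}

It remains to bound $\bar\Phi_f$. Fix a unit vector $g$ and a projector
$P'$, and let $Q=O\bar Q_jO^T$ with $O$ Haar distributed. Write
$Qg=(g^TQg)g+\zeta$. The law of $\zeta$ is invariant under the rotations
of $g^\perp$, so $\E\zeta\zeta^T\preceq R^2I/(N-1)$. The fourth moments of
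the uniform law on the sphere give
\[
\E(g^TQg)^2=\frac{(\tr\bar Q_j)^2+2\tr\bar Q_j^2}{N(N+2)}
\le\epsilon_N^2+\frac{2R^2}N.
\]
Thus $\E\|P'Qg\|^2\le2R^2\rank P'/(N-1)+o(1)$. Since $\|a'\|\le R^t$, and
$\bar\Phi_f^2$ is at most the Haar mean of $\Phi_f^2$, Fubini's theorem
yields
\begin{equation}\label{eq:mean}
\E\,\bar\Phi_{\mathcal F}^2\le\frac{2R^{2t+2}}{N-1}\,\E\rank P+o(1).
\end{equation}
Finally, $\E\|a_t-Q_ja'\|^2=o(1)$ by \eqref{eq:trunc}, and
$\Phi^2\le2\bar\Phi^2+2(\Phi-\bar\Phi)_+^2$. Together with
\eqref{eq:decouple}--\eqref{eq:mean}, this proves \eqref{eq:spread} with
$K_t=16R^{2t+2}$.

\emph{Step 4: Conclusion.}
By property~3, $[\hat g]$ is a function of $\mathcal F_r$. Apply
\eqref{eq:spread} with $t=r$ to the projector onto its span, which has
rank at most one. This gives $\E\langle[\hat g],a_r\rangle^2=o(1)$.
Removing the rounding and then the conditioning proves the lemma.
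\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

(a) Fix $K>k$. Split $Y_K=Y'+Y''$, where $Y''$ collects the terms with
$\ell_i(w)>k$. Let $V_K>0$ be their total weight. By
Lemma~\ref{lem:exp}(a), both $\|Y''\|^2/N$ and
$\langle Y_K,Y''\rangle/N$ equal $V_K+\oP(1)$.

Put $h=\|\hat x_i^k-x^\circ-Y_K\|/\sqrt N$. Applying Lemma~\ref{lem:chase}
to the finitely many terms of $Y''$ gives
\[
\frac1N\big|\langle\hat x_i^k-x^\circ,Y''\rangle\big|
=\frac{\|\hat x_i^k-x^\circ\|}{\sqrt N}\,\oP(1)\le(1+h)\,\oP(1).
\]
By the Cauchy--Schwarz inequality,
\[
h\,\frac{\|Y''\|}{\sqrt N}\ge
\frac1N\big\langle Y_K-(\hat x_i^k-x^\circ),Y''\big\rangle
\ge V_K-(1+h)\,\oP(1).
\]
Hence $h\ge\sqrt{V_K}-\oP(1)$. With Lemma~\ref{lem:exp}(c) we obtain
\[
\|\hat x_i^k-x^*\|/\sqrt N\ge\sqrt{V_K}-CS^{K/2}-\oP(1).
\]
By Lemma~\ref{lem:exp}(b), $V_K\to\sigma^2e_i(k)/c$ as $K\to\infty$. This
proves \eqref{eq:lower}.

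(b) For $x^\circ=0$, the update of Algorithm~1 is
$x_i^k=y_i+(I+Q_i)r_i^k$. Equivalently,
\[
u_i^k=y_i+Q_i\sum_{j\ne i}u_j^{k-d_{ij}},\qquad
x_i^k=\sum_ju_j^{k-d_{ij}}.
\]
By induction, $u_i^k$ is the sum of $y_w$ over the itineraries that end at
$i$ and have $\ell(w)\le k$. Hence $x_i^k=\sum_{w:\,\ell_i(w)\le k}y_w$,
which equals $Y'$ for every $K>k$. Both claims now follow from
Lemma~\ref{lem:exp} as $K\to\infty$.

(c) For any data, the vectors $u_j^*=p_jx^*-\nabla f_j(x^*)/c$ sum to
$x^*$ and form a fixed point of Algorithm~1. The errors
$\varepsilon_j^k=u_j^k-u_j^*$ equal $-u_j^*$ for $k<0$. For $k\ge0$ they
satisfy
\begin{equation}\label{eq:err}
\varepsilon_i^k=Q_i\sum_{j\ne i}\varepsilon_j^{k-d_{ij}},\qquad
x_i^k-x^*=\sum_j\varepsilon_j^{k-d_{ij}}.
\end{equation}
By linearity, $x_i^k-x^*$ is the error in (b) plus the error for the
noiseless data $v_j=U_jx^\circ$. For the latter, $u_j^*=p_jx^\circ$. We
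unroll \eqref{eq:err} until the time index is negative. For $k\ge D$, this
expresses the noiseless error as
\[
-\sum_{w:\,\ell_i(w)\le k}\vartheta_w\,y_w^\circ,\qquad
\vartheta_w=\sum_{l:\ d_{lj_0}+\ell_i(w)>k}p_l\in[0,1].
\]
Here $\vartheta_w=0$ unless $\ell_i(w)>k-D$. By Lemma~\ref{lem:exp}, the
squared norm of this sum divided by $N$ is at most
$C\sigma_0^2e_i(k-D)+\oP(1)$. The sum is also asymptotically orthogonal to
the error in (b). This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}(c)}\label{app:finite}

We use two known results. The first is strong asymptotic freeness
\cite{CollinsMale}. Consider independent orthogonally invariant symmetric
matrices. Suppose that, almost surely, the eigenvalue distribution of each
converges to a compactly supported law, and its eigenvalues eventually lie
in every neighborhood of the support. Then the norm of any fixed
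polynomial in these matrices converges almost surely to the norm of the
same polynomial in free variables with the limiting laws. For Gaussian
data this applies to $Q_1,\ldots,Q_L$ by the Bai--Yin theorem. Their free
limits $\mathsf Q_j$ are centered and have $L^2$ norms $q_j$.

The second is an inequality of Haagerup type \cite{Ricard}. If $\mathsf X$
is a linear combination of products
$\mathsf Q_{j_r}\cdots\mathsf Q_{j_1}$ with $j_t\ne j_{t+1}$ and $r$ fixed,
then
\begin{equation}\label{eq:haagerup}
\|\mathsf X\|\le(2r+1)\,\Gamma\,\|\mathsf X\|_{L^2},\qquad
\Gamma=\sum_j\|\mathsf Q_j\|/q_j.
\end{equation}
To obtain this form, split each $\mathsf Q_j$ on the free product Hilbert
space into its creation, preservation, and annihilation parts. Only $2r+1$
patterns survive in an alternating product: creations, then at most one
preservation, then annihilations. The creation operators of different
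words of equal length have orthogonal ranges. So each pattern contributes
at most $\Gamma\|\mathsf X\|_{L^2}$.

Let $\mathcal T$ be the matrix that advances the state
$(\varepsilon_j^{k-\tau})_{1\le j\le L,\,1\le\tau\le D}$ by one step of
\eqref{eq:err}. It does not depend on the $v_i$. For $K\ge D$, each of the
$(LD)^2$ blocks of $\mathcal T^K$ is a sum of distinct products
$Q_{j_r}\cdots Q_{j_1}$. They come from itineraries with a common first
agent, a common last agent, and $K-D<\ell(w)<K+D$.

In the free limit these products are orthogonal, with squared $L^2$ norms
$W(w)/\nu_{j_0}$. By Lemma~\ref{lem:exp}(b) and Theorem~\ref{thm:rate}(a),
each block has $L^2$ norm at most $C\rho^K$. We apply \eqref{eq:haagerup}
for each $r<K+D$ and use strong asymptotic freeness to get
\[
\|\mathcal T^K\|\le CK^2\rho^K+\oP(1),
\]
with $C$ independent of $K$. Choose $K$ such that
$CK^2\rho^K<(\rho+\eta)^K$. With probability tending to one, the spectral
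radius of $\mathcal T$ is then less than $\rho+\eta$, and the claim follows
from \eqref{eq:err}.\hfill$\square$

\end{document}
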